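# Sensor Starvation and Stability under Event-triggered Try-once-discard Protocols with Large Upper Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered try-once-discard protocol ranks sensors by relative error and uses a lower and an upper threshold. We ask which threshold governs the stability of a sampled linear plant. Suppose that the gain is constant and quadratically stabilizes the error sector of the lower threshold. Then, in the noise-free case without absolute tolerances, every finite upper threshold gives exponential stability under sufficiently fast sampling. For normalized loops with $p\ge7$ sensors and $n\ge p^2$ states, the sampling period needed in the worst case is $n^{-\Theta(p)}$. Examples show that the upper threshold cannot be removed and that the result fails for gain-scheduling and switching controllers: an adaptive gain can let one sensor occupy the network forever, however fast the sampling.

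## I. Introduction

When several sensors share a network, a protocol must decide which of them may transmit. The try-once-discard (TOD) protocol [2] selects the sensor whose last transmitted value has the largest absolute error. It preserves the stability of a linear loop for sampling periods that are inverse polynomial in the number of sensors [2], [3]. The general theory covers protocols that contract a measure of the error [3], [5] or serve every node within a bounded time [4].

Event-triggered control instead withholds a measurement until its error is significant, often relative to the current signal [6]. It has been combined with error-contracting protocols in, e.g., [5], [8]. Relative thresholds on individual outputs are delicate, because events can accumulate near a zero of the output [7].

Wakaiki [1] proposed a protocol in which the *ranking* is by relative error. Nothing is sent below a lower threshold $\Delta_{\min}$, every sensor above an upper threshold $\Delta_{\max}$ is served, and only the winner is served in between. The controller may adapt its gain to the winning error. The stability conditions of [1] cover all errors in the sector defined by $\Delta_{\max}$. With unit weights, no such condition can hold for an unstable plant when $\Delta_{\max}\ge1$, since the sector then allows zero input.

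We ask whether the value of $\Delta_{\max}$ really matters. One may expect that fast sampling serves each sensor soon after it passes $\Delta_{\min}$. However, a sensor whose output stays near zero can win repeatedly while carrying almost none of the error, so the results of [2]–[5], [8] do not apply. The question is how long such sensors can starve the others. We obtain three answers.

1. For a constant gain, a finite $\Delta_{\max}$, and fast sampling, starvation lasts a number of samples that is independent of the sampling period. A sector condition at $\Delta_{\min}$ therefore suffices for stability (Theorem III.2). Noise is allowed up to a quarter of the absolute tolerances of the protocol.
2. The sampling period may have to be exponentially small in the number of sensors (Theorem III.4). For one fixed loop, the admissible $\Delta_{\max}$ is of the exact order of the sampling frequency (Proposition III.5).
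3. With an adaptive gain, starvation can be permanent at arbitrarily small sampling periods (Theorem III.6 and Proposition III.7). In the batch reactor of [1], the constant high gain tolerates every finite $\Delta_{\max}$ under fast sampling, whereas the gain-scheduling controller fails for every $\Delta_{\max}\ge0.93$.

The first result rests on Markov's polynomial inequality [9] and an induction on the number of competing sensors. For the second, we make the sensors act as relays that multiply a frequency from level to level. Compounding oscillations through layers is familiar from neural networks [10]. The gain-scheduling result uses the classical Lyapunov–Perron construction of stable manifolds.

Section II describes the loop, and Section III contains the results and proofs. Section IV treats the batch reactor, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|f\|_\infty$ for the supremum of $|f|$ on the interval under consideration, and $e_j$ for the $j$th unit vector. We set $a/0=+\infty$ for $a>0$ and $a/0=-\infty$ for $a\le0$.

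## II. Problem Statement

Let $h>0$ be the sampling period of the plant
$$\dot x=Ax+Bu,\qquad y[k]=Cx(kh)+w[k],$$
where $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Write $x[k]:=x(kh)$, and let $c_i$ be the $i$th row of $C$. We call $[kh,(k+1)h)$ *slot* $k$.

The register $v_i[k]$ holds the last value sent by sensor $i$ up to and including slot $k$. The initial registers $v[-1]$ are an arbitrary part of the initial condition.

**Protocol [1].** Fix $0\le\Delta_{\min}<\Delta_{\max}$, weights $\lambda_i>0$, and absolute tolerances $\delta_i\ge0$. The *score* of sensor $i$ is
$$E_i'[k]:=\frac{|v_i[k-1]-y_i[k]|-\delta_i}{\lambda_i|y_i[k]|}.$$

1. If all scores are below $\Delta_{\min}$, no sensor transmits.
2. If some score is at least $\Delta_{\max}$, exactly the sensors with such scores transmit.
3. Otherwise, one sensor with the largest score transmits. Ties are broken arbitrarily.

A transmitting sensor sets $v_i[k]=y_i[k]$, and the other registers are unchanged. Let $E[k]$ be the largest score, clipped to $[\Delta_{\min},\Delta_{\max}]$. The input in slot $k$ is $u=K(E[k])v[k]$. Rule 2 guarantees
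$$|v_i[k]-y_i[k]|\le\lambda_i\Delta_{\max}|y_i[k]|+\delta_i\qquad(k\ge0).\tag{1}$$

**Definition II.1 (Busy slots).** Fix $\Delta>0$ with $\Delta_{\min}\le\Delta\le\Delta_{\max}$. A slot is *busy* if some score is at least $\Delta$, and *quiet* otherwise. A *run* is a sequence of consecutive busy slots.

In a busy slot, at least one sensor transmits, and every sender has score at least $\Delta$. In a quiet slot, (1) holds with $\Delta$ in place of $\Delta_{\max}$.

**Definition II.2 (Sector condition).** A constant gain $K$ satisfies the *sector condition at $\Delta$ with rate $\alpha>0$* if there is $P\succ0$ such that
$$x^\top P\big(A+BK(I+D)C\big)x\le-\alpha\,x^\top Px$$
for all $x$ and all diagonal $D$ with $|D_{ii}|\le\lambda_i\Delta$.

If $\Delta_{\min}>0$, one takes $\Delta=\Delta_{\min}$. If $\Delta_{\min}=0$, the condition holds for a small $\Delta$ whenever $A+BKC$ is Hurwitz.

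Rescaling an output, together with its tolerance and its column of $K$, leaves the scores unchanged. After such a rescaling and a change of state coordinates, we may assume
$$P=I,\qquad\|c_i\|\le1,\qquad\|A\|\le L,\qquad\sum_{i=1}^p\|g_i\|\le L\tag{2}$$
for some $L$, where $g_i$ is the $i$th column of $BK$.

## III. Main Results

### A. Constant gains

We need a Markov inequality for solutions of differential equations on short intervals. Inequalities of this kind are classical [9], and we include a proof to fix the constants.

**Lemma III.1.** *Let $f$ be a real solution, on an interval of length $T$, of a monic homogeneous linear differential equation of order $\nu\ge2$ with constant coefficients. If the characteristic roots have modulus at most $L$ and $\nu LT\le1/3$, then*
$$\|f'\|_\infty\le21\nu^2\|f\|_\infty/T.$$

*Proof.* Rescale the interval to $[0,1]$. The absolute values of the nonleading coefficients then sum to at most $(1+LT)^\nu-1<1/2$. Put $Z:=\max_{i<\nu}\|f^{(i)}\|_\infty$. Differentiating the equation repeatedly gives $\|f^{(i)}\|_\infty\le Z/2$ for all $i\ge\nu$.

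For $i<\nu$, the $i$th finite difference with step $1/\nu$ yields a point at which $|f^{(i)}|\le(2\nu)^i\|f\|_\infty$. Hence
$$\|f^{(i)}\|_\infty\le(2\nu)^i\|f\|_\infty+\|f^{(i+1)}\|_\infty.$$
Summing gives $Z\le\frac13(2\nu)^\nu\|f\|_\infty+Z/2$, so $Z\le(2\nu)^\nu\|f\|_\infty$.

Let $q$ be the Taylor polynomial of $f$ at $0$ of degree $3\nu-1$. Both $\|f-q\|_\infty$ and $\|f'-q'\|_\infty$ are at most $Z/(3\nu-1)!\le\|f\|_\infty/6$. Markov's inequality [9] states that $\|q'\|_\infty\le2(\deg q)^2\|q\|_\infty$ on $[0,1]$. Therefore
$$\|f'\|_\infty\le\left(\tfrac73(3\nu-1)^2+\tfrac16\right)\|f\|_\infty\le21\nu^2\|f\|_\infty.\qquad\blacksquare$$

Define $\bar\delta:=\max_i\delta_i$ and
$$\theta:=\min\{1,\Delta\min_i\lambda_i\},\qquad R:=\lceil200(n+1)^2/\theta\rceil,\qquad N:=R^p,$$
$$\Gamma_0:=1+\Delta\max_i\lambda_i,\qquad\Gamma:=1+\Delta_{\max}\max_i\lambda_i.$$

**Theorem III.2.** *Let $\Delta>0$ and $\Delta_{\min}\le\Delta\le\Delta_{\max}<\infty$. Let the constant gain $K$ satisfy the sector condition at $\Delta$ with rate $\alpha$, normalized as in (2). Assume $|w_i[k]|\le\delta_i/4$ for all $i,k$. If $0<\beta<\alpha$ and*
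$$\mu:=\Gamma LNh\le\min\left\{\frac{\theta}{35(n+1)},\ \frac{\alpha-\beta}{4L\Gamma_0}\right\},\tag{3}$$
*then, for every initial condition, every run has fewer than $N$ slots and*
$$\|x(t)\|\le2e^{-\beta t}\|x(0)\|+\frac{3L\Gamma_0}{\beta}\,\bar\delta\qquad(t\ge0).\tag{4}$$

*Proof.* Put $z_i(t):=c_ix(t)$. By (1) and the noise bound,
$$|v_i[k]|\le\Gamma\left(|z_i(kh)|+\tfrac54\delta_i\right).\tag{5}$$

**1.** We show by induction on $s=0,\dots,p$ that a run with at most $s$ distinct senders has fewer than $R^s$ slots. This is clear for $s=0$.

Suppose that it holds for $s-1$, and that some run of exactly $R^s$ slots has a set $\mathcal S$ of at most $s$ senders. Put $W:=R^{s-1}$. By the induction hypothesis, every member of $\mathcal S$ transmits in every $W$ consecutive slots of the run.

Let $\mathcal I$ be the closed time interval covered by the run, let $T=R^sh$ be its length, and set
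$$M:=\max_{i\in\mathcal S}\,\max_{t\in\mathcal I}|z_i(t)|.$$
Let $l<k$ be consecutive transmissions of a sensor $i$ within the run. Its score at $k$ is at least $\Delta$, so $|y_i[l]-y_i[k]|$ exceeds $\delta_i$ and is at least $\theta|y_i[k]|+\delta_i$. The noise bound and $\theta\le1$ give
$$|z_i(lh)-z_i(kh)|>\delta_i/2,\qquad|z_i(lh)-z_i(kh)|\ge\theta|z_i(kh)|.\tag{6}$$
The first inequality shows that $M>0$ and $\delta_i<4M$ for all $i\in\mathcal S$. By (5), $|v_i[k]|\le6\Gamma M$ throughout the run for $i\in\mathcal S$.

The registers outside $\mathcal S$ are constant during the run. Let $x^\circ$ solve
$$\dot x^\circ=Ax^\circ+\sum_{i\notin\mathcal S}g_iv_i$$
and agree with $x$ at the start of $\mathcal I$. Since $\mu\le\theta/70$, we have on $\mathcal I$
$$\|x-x^\circ\|\le Te^{LT}L\cdot6\Gamma M\le6\mu e^\mu M\le\theta M/10.$$

Choose $i\in\mathcal S$ and $t^*\in\mathcal I$ with $|z_i(t^*)|=M$. The function $f:=c_ix^\circ$ satisfies $\|f\|_\infty\le1.1M$. It solves the equation with characteristic polynomial $\zeta\det(\zeta I-A)$, whose order is $\nu=n+1$. By (3), Lemma III.1 applies.

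Take $2W$ consecutive slots of the run whose closed union contains $t^*$. This interval has length $2T/R$, so the values of $z_i$ on it differ by at most
$$\frac{21\nu^2\cdot1.1M}{T}\cdot\frac{2T}{R}+\frac{\theta M}{5}<\frac{\theta M}{2}.$$
In particular, $|z_i|>M/2$ there. But these slots contain two consecutive transmissions of sensor $i$, which contradicts the second inequality in (6). The induction is complete.

**2.** Consider an interval of length at most $Nh$ that starts at a sampling instant, and a point $t$ in it. Let $X$ be the maximum of $\|x(\cdot)-x(t)\|$ on this interval. By (2) and (5), $X\le2\mu(\|x(t)\|+X+\bar\delta)$. Hence
$$X\le4\mu(\|x(t)\|+\bar\delta).\tag{7}$$

Let $t\ge Nh$ lie in slot $k$. For sensor $i$, let $l\le k$ be the last slot that is quiet or in which $i$ transmits. By step 1, $l>k-N$. Moreover,
$$v_i[k]=v_i[l]=(1+D_{ii})y_i[l]+r_i,\qquad|D_{ii}|\le\lambda_i\Delta,\quad|r_i|\le\delta_i.$$
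Together with (7), this yields
$$|v_i[k]-(1+D_{ii})c_ix(t)|\le4\Gamma_0\mu\|x(t)\|+2\Gamma_0\bar\delta.$$
The sector condition and (3) now give, for almost every $t\ge Nh$,
$$\tfrac12\tfrac{d}{dt}\|x\|^2\le-\beta\|x\|^2+2L\Gamma_0\bar\delta\|x\|.$$
Thus $\|x(t)\|\le e^{-\beta(t-Nh)}\|x(Nh)\|+2L\Gamma_0\bar\delta/\beta$.

On $[0,Nh]$, (7) gives $\|x(t)\|\le(1+4\mu)\|x(0)\|+4\mu\bar\delta$. Finally, $\beta<\alpha\le2L$ and $\mu\le1/70$ imply $(1+4\mu)e^{\beta Nh}\le2$ and $4\mu\le L\Gamma_0/\beta$. This proves (4). $\blacksquare$

**Remark III.3.** The upper threshold enters only through the sampling requirement (3). The estimate (4) does not depend on it, in contrast to the ultimate bound in [1]. If $\Delta=\Delta_{\min}$, the proof is unchanged when rule 3 selects any sensor with score at least $\Delta_{\min}$, for instance by fixed priority.

### B. Necessary restrictions on the sampling period

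From here on, $w=0$ and $\delta_i=0$. Condition (3) is exponentially demanding in $p$ and requires $h\Delta_{\max}$ to be small. We show that neither feature is an artifact of the proof.

Call a constant-gain loop *standard* if $\lambda_i=1$, $\Delta_{\min}=1/4$, and the sector condition and (2) hold with $\Delta=\alpha=1/4$ and $L=9$. Consider all standard loops with $\Delta_{\max}=2$, at most $n$ states, and at most $p$ sensors. Let $h^*(n,p)$ be the supremum of those $h_0$ such that every trajectory of every such loop satisfies $x(t)\to0$ whenever $h\le h_0$.

**Theorem III.4.** *For every $m\ge1$ and odd $d\ge3$, there is a standard loop with $2m+5$ sensors and $md+4$ states that has an unbounded trajectory for $h=d^{-m}$ and every $\Delta_{\max}>1$. Consequently, for $p\ge7$ and $n\ge p^2$,*
$$n^{-4p-4}\le h^*(n,p)\le n^{-(p-6)/4}.\tag{8}$$

*Proof.* We construct $2m+1$ sensors that occupy every slot between them.

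**1. Relays.** A *pattern* is a right-continuous function $\sigma:\mathbb R\to\{\pm1\}$ that jumps only at sampling instants. Say that a function $y$ *realizes* $\sigma$ with level $\varepsilon>0$ if $\sigma(kh)y(kh)\ge\varepsilon$ for all $k$, with equality at the jumps of $\sigma$.

Suppose that a sensor has output $y$ and register $v[k-1]=\varepsilon\sigma((k-1)h)$. Its score is $2$ if $\sigma$ jumps at $kh$, and lies in $[0,1)$ otherwise. If it transmits exactly at the jumps, then $v[k]=\varepsilon\sigma(kh)$ for all $k$.

Put $s_j(t):=(-1)^{\lfloor d^jt\rfloor}$. For $j=1,\dots,m$, define
$$a_j:=\begin{cases}s_j&\text{where }s_{j-1}=1\\1&\text{elsewhere,}\end{cases}\qquad b_j:=\begin{cases}s_j&\text{where }s_{j-1}=-1\\-1&\text{elsewhere.}\end{cases}$$
Then
$$s_j=s_{j-1}+a_j+b_j.\tag{9}$$
Write $T=d^{1-j}$. Since $d$ is odd, $b_j(t)=-a_j(t-T)$, and $a_j$ jumps exactly at the points $iT/d$, $1\le i\le d-1$, modulo $2T$. So the jumps of $a_j$ and $b_j$ partition $d^{-j}\mathbb Z\setminus d^{1-j}\mathbb Z$. Hence *every sampling instant is a jump of exactly one of $s_0,a_1,b_1,\dots,a_m,b_m$.*

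The pattern $s_0$ is realized by $\sin\pi(t+h/2)$.

**2. Realizing $a_j$ and $b_j$.** Let
$$\varphi(t):=\prod_{i=1}^{d-1}\left(1-\frac{d\,t}{iT}\right).$$
Then $\varphi(0)=\varphi(T)=1$. Between $rT/d$ and $(r+1)T/d$, where $0\le r<d$, it has sign $(-1)^r$ and modulus at most $r!(d-1-r)!/(d-1)!\le1$.

Let $\psi$ be the polynomial of degree at most $d-2$ with $e^{-t}\psi(t)=(-1)^i$ at $t=iT/d$, $1\le i\le d-1$. Set
$$F(t):=e^{-t}(\varphi(t)+\varepsilon\psi(t)),\qquad\gamma:=\tfrac12(F(0)+F(T)).$$
Extend $q:=F-\gamma$ from $[0,T]$ to a continuous function with $q(t+T)=-q(t)$.

The function $q+\gamma$ equals $F$ on $[0,T]$ and $2\gamma-F(t-T)$ on $[T,2T]$. For $\varepsilon=0$, the latter is at least $e^{-T}$. A period contains finitely many sampling instants, so for small $\varepsilon>0$ the function $q+\gamma$ realizes $a_j$ with level $\varepsilon$. Consequently, $q-\gamma$ realizes $b_j$.

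Let $J$ be the $d\times d$ matrix with $-1$ on the diagonal, $1/2$ on the subdiagonal, and zeros elsewhere. Since $I+e^{JT}$ is invertible, the equation
$$\dot\zeta_j=J\zeta_j+e_1s_{j-1}$$
has a unique solution with $\zeta_j(t+T)=-\zeta_j(t)$. On $[0,T]$, its components belong to
$$\mathcal V:=\{f\in\operatorname{span}(1,e^{-t},\dots,t^{d-1}e^{-t}):f(T)=-f(0)\},$$
which has dimension $d$.

These components are linearly independent. Indeed, if $r^\top\zeta_j\equiv0$, then differentiation and the jumps of $s_{j-1}$ give $r^\top e_1=0$ and $r^\top J\zeta_j\equiv0$. Repeating this gives $r^\top J^ie_1=0$ for all $i$, so $r=0$. Since $q\in\mathcal V$, it follows that $q=r_j^\top\zeta_j$ for some vector $r_j$.

**3. The loop.** Take $x=(x_0,x_1,\dots,x_m)$ with $x_0\in\mathbb R^4$ and $x_j\in\mathbb R^d$. Let $B=I$ and
$$A=\operatorname{diag}(A_0,J,\dots,J),\qquad A_0=\operatorname{diag}\left(\begin{bmatrix}0&\pi\\-\pi&0\end{bmatrix},0,1\right).$$
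The intended trajectory is
$$x_0(t)=\big(\sin\pi(t+h/2),\ \cos\pi(t+h/2),\ 1,\ e^t\big),\qquad x_j=\eta_j\zeta_j,$$
with constants $\eta_j>0$ chosen below.

Four *control sensors* measure the coordinates of $x_0$ and feed them back to block $0$ with gain $-2I$. The *relay sensor* of stage $0$ measures the first coordinate of $x_0$.

The two relay sensors of stage $j\ge1$ measure $r_j^\top x_j/\eta_j\pm\gamma_jx_{0,3}$, where $\gamma_j$ is the constant from step 2. Multiply them by positive constants so that their rows have norm one. Along the intended trajectory they realize $a_j$ and $b_j$. Let $\varepsilon_i$ denote the resulting level of relay sensor $i$.

Apply to block $j\ge1$ the input
$$u_j=\eta_je_1\sum_{i\text{ of stage}<j}v_i/\varepsilon_i.$$
The levels in this sum depend only on $\eta_1,\dots,\eta_{j-1}$. We can therefore choose the $\eta_j$ successively so that the relay columns of $K$ have norms summing to at most $1/5$.

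For $|D_{ii}|\le1/4$, the quadratic form of the block-diagonal part of the closed loop is at most $-\|x\|^2/2$. The relay terms add at most $\frac54\cdot\frac15\|x\|^2$. Also $\|A\|=\pi$ and $\sum_i\|g_i\|\le8.2$. Thus the loop is standard.

Start on the intended trajectory, with the control registers at zero and the relay registers as in step 1. The control sensors have scores at most $1$. In each slot, exactly one relay sensor has score $2$ and the others have scores below $1$, so it alone transmits. By (9), block $j$ receives $\eta_je_1s_{j-1}$, while block $0$ receives zero. By induction on the slots, the intended trajectory is the actual one, and it is unbounded.

**4. Proof of (8).** Theorem III.2 with $\beta=1/8$ gives
$$h^*(n,p)\ge\frac1{3780(n+1)\,(800(n+1)^2)^p}\ge n^{-4p-4},$$
because $n\ge49$. For the upper bound, take $m=\lfloor(p-5)/2\rfloor$ and an odd $d\in[\sqrt n,\sqrt n+2)$. Then $md+4\le n$ and $d^{-m}\le n^{-(p-6)/4}$. $\blacksquare$

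The choice $d=3$ shows that exponential dependence on $p$ already occurs with fewer than $2p$ states.

**Proposition III.5.** *The standard loop*
$$B=C=I,\qquad A=\operatorname{diag}(0,0,1),\qquad K=-\begin{bmatrix}2&1&0\\1&2&0\\0&0&2\end{bmatrix}$$
*is exponentially stable when $h\Delta_{\max}$ is below a positive constant. It has an unbounded trajectory whenever $h\le1/10$ and $1/(2h)\le\Delta_{\max}\le\infty$, where $\Delta_{\max}=\infty$ means that rule 2 is omitted.*

*Proof.* The loop is standard because $A+K\preceq-I$ and $\|K\|=3$. The first claim follows from Theorem III.2.

The polynomial $\rho^3+h\rho^2-(1-4h)\rho+h$ is positive at $h$ and negative at $2h$. Let $\rho\in(h,2h)$ be a root, and put $b:=\rho+h+2h/\rho>1$. Then
$$\rho b=1-2h-h/\rho,\qquad2h<\rho b<1.$$

Let sensors 1 and 2 alternate. In slot $k$, let the sender have output $\rho^k$, and let the other sensor have output $b\rho^k$ and register $\rho^{k-1}$. Their next outputs are
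$$\rho^k(1-2h-h/\rho)=b\rho^{k+1},\qquad\rho^k(b-h-2h/\rho)=\rho^{k+1},$$
so the configuration repeats with the roles exchanged.

The sender's previous register is $\rho^{k-2}$, so its score is $\rho^{-2}-1\ge24$. The other score is $1/(\rho b)-1$, which is smaller and is also below $1/(2h)$. With $v_3=0$ and $x_3(0)=1$, sensor 3 has score $1$. Hence the protocol does produce this schedule, and $x_3(t)=e^t$. $\blacksquare$

### C. Adaptive gains

In the proof of Theorem III.2, the waiting sensors contribute a constant input during a run. An adaptive gain destroys this property. The winning score changes $K$, which multiplies all registers, so a small signal can modulate a large one and keep itself winning.

The gain-scheduling controller of [1] is
$$K(E)=K_1+(E-\Delta_{\min})K',\qquad K':=\frac{K_2-K_1}{\Delta_{\max}-\Delta_{\min}}.$$
Call $(x^*,v^*)$ with $x^*\ne0$ a *stall point* for sensor $j$ at $E^*\in(\Delta_{\min},\Delta_{\max})$ if
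$$Ax^*+BK(E^*)v^*=0,\qquad c_jx^*=v_j^*=0,\qquad|v_i^*-c_ix^*|<\lambda_iE^*|c_ix^*|\quad(i\ne j).$$
Write $A_h:=e^{Ah}$ and $B_h:=\int_0^he^{As}B\,ds$.

**Theorem III.6.** *If $(x^*,v^*)$ is a stall point for sensor $j$ and*
$$c_jA_h^{-1}B_hK'v^*\ne0,\tag{10}$$
*then the gain-scheduled loop has a trajectory on which only sensor $j$ transmits and $x[k]\to x^*$. Condition (10) holds for all small $h$ if $c_jBK'v^*\ne0$.*

*Proof.* **1.** We look for a trajectory of the form
$$x[k]=x^*+\xi[k],\qquad E[k]=E^*+\omega[k],\qquad v[k]=v^*+e_jc_j\xi[k].$$
We impose
$$\xi[k+1]=A_h\xi[k]+B_hK(E^*)e_jc_j\xi[k]+\omega[k]B_hK'\big(v^*+e_jc_j\xi[k]\big),\tag{11}$$
$$c_j\xi[k]=\big(1+\lambda_j(E^*+\omega[k+1])\big)c_j\xi[k+1].\tag{12}$$
Equation (11) is the plant equation. Equation (12) makes the score of sensor $j$ equal to $E[k+1]$, provided that its output is nonzero.

Put $z=(\xi,\omega)$. The Jacobian of (11)–(12) with respect to $z[k]$ at the origin is invertible. Indeed, a kernel vector satisfies $c_j\xi=0$ and $\xi=-\omega A_h^{-1}B_hK'v^*$, so it vanishes by (10). Near the origin, the equations therefore read $z[k]=\Psi(z[k+1])$, with $\Psi$ smooth and $\Psi(0)=0$.

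Let $H$ be the Jacobian of $\Psi$ at $0$. By (12), the nonzero row $\ell:=(c_j,0)$ satisfies $\ell H=r_0\ell$, where $r_0:=1+\lambda_jE^*>1$.

**2.** Choose $r\in(1,r_0)$ that is not the modulus of an eigenvalue of $H$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections for the eigenvalues of modulus above and below $r$. Consider the Banach space of sequences with norm $\sup_{k\ge0}r^k\|z[k]\|$. On it, the map
$$\mathcal F(z)[k]:=z[k]-\Psi(z[k+1])$$
is continuously differentiable near $0$. Its derivative at $0$ has the bounded right inverse
$$(\mathcal Gf)[k]=\sum_{i\ge0}H^i\Pi_-f[k+i]-\sum_{i=1}^kH^{-i}\Pi_+f[k-i],$$
where inverses are taken on the range of $\Pi_+$.

Since $r_0>r$, we have $\ell\Pi_-=0$. So some $z_0$ in the range of $\Pi_+$ has $\ell z_0\ne0$. The sequence $\hat z[k]:=H^{-k}z_0$ belongs to the kernel of the derivative. The implicit function theorem, applied to $(\varepsilon,f)\mapsto\mathcal F(\varepsilon\hat z+\mathcal Gf)$, gives zeros $z=\varepsilon\hat z+o(\varepsilon)$ of $\mathcal F$.

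For small $\varepsilon\ne0$, we have $c_j\xi[0]\ne0$, and hence $c_j\xi[k]\ne0$ for all $k$ by (12). Choose
$$v[-1]=v^*+e_j(1+\lambda_jE[0])c_j\xi[0].$$
The score of sensor $j$ is then $E[k]$ in every slot. For small $\varepsilon$, it stays in $(\Delta_{\min},\Delta_{\max})$ and exceeds all other scores, by the strict inequalities at the stall point. Thus only sensor $j$ transmits, and $\xi[k]\to0$.

The last claim follows from $A_h^{-1}B_h=hB+O(h^2)$. $\blacksquare$

Condition (10) does not require $K_2-K_1$ to be large. The theorem produces special initial conditions, which suffice to rule out asymptotic stability. For the switching controller of [1], failure can occur on an open set.

**Proposition III.7.** *Let $B=C=I$, $A=\operatorname{diag}(1,-1)$, $\lambda_i=1$, $\Delta_{\min}=1/4$, $\Delta_{\max}=3$, and*
$$K(E)=\begin{bmatrix}-2&0\\\varepsilon\kappa(E)&0\end{bmatrix},\qquad\kappa(E)=\begin{cases}7&E\le3/2\\-5&3/2<E\le13/6\\-2&E>13/6.\end{cases}$$
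*For small $\varepsilon>0$, all three gains satisfy the sector condition at $\Delta_{\min}$ with $P=I$. Nevertheless, for every small $h$, the state diverges for a nonempty open set of initial conditions $(x(0),v[-1])$.*

*Proof.* The sector condition holds with rate $1/2$ at $\varepsilon=0$, and hence with a positive rate for small $\varepsilon$.

Suppose that $x_1(0)>2v_1>0$ and that only sensor 2 transmits. Then $x_1$ increases to infinity, and its score stays below $1$. With $a:=e^{-h}$, the variable $q:=x_2/(\varepsilon(1-a)v_1)$ obeys $q[k+1]=aq[k]+\kappa(E[k])$.

The periodic input $-2,-5,7$ has the attracting cycle
$$q_0=\frac{7+2a}{1+a+a^2},\qquad q_1=aq_0-2,\qquad q_2=aq_1-5.$$
As $h\to0$, this cycle tends to $(3,1,-4)$, and the corresponding scores of sensor 2 tend to $(7/3,\,2,\,5/4)$. These exceed $1$ and lie in the interiors of the intervals on which $\kappa=-2,-5,7$, respectively. For small $h$, the schedule and the gain sequence are therefore self-consistent on the cycle and, since $a<1$, in a neighborhood of it. $\blacksquare$

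## IV. Numerical Example

We use the batch reactor matrices and the gains $K_1,K_2$ of [1, Sec. IV], with $C=I$, $\lambda_i=1$, and $\Delta_{\min}=0.05$. For $h=0.01$, that paper certifies stability for $\Delta_{\max}\le0.648$ with the constant gain $K_2$, and for $\Delta_{\max}\le0.351$ with gain scheduling.

For the constant gain $K_2$, put $z=(x_1,x_2,x_1+x_3,x_4)$ and $V=z_1^2+0.05z_2^2+z_3^2+z_4^2$. Along $\dot x=(A+BK_2(I+D))x$ with $|D_{ii}|\le0.05$, entrywise estimates give
$$-\dot V\ge|z|^\top\begin{bmatrix}10.6&-0.94&-9.9&-2.8\\-0.94&3.79&-2.7&-5.4\\-9.9&-2.7&53.6&-6.0\\-2.8&-5.4&-6.0&20.2\end{bmatrix}|z|,$$
where $|z|$ is taken entrywise. This symmetric matrix has negative off-diagonal entries and maps $(1,1.7,0.4,0.75)^\top$ to a positive vector, so it is positive definite. By Theorem III.2, every finite $\Delta_{\max}$ is admissible once $h$ is small enough. The period given by (3) is far smaller than $0.01$, so this conclusion is qualitative.

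For gain scheduling, the equations $Ax^*+BK_2v^*=0$ and $x_3^*=v_3^*=0$ have a solution with rounded values
$$x^*=(1,\ 0.07291,\ 0,\ 0.24046),\qquad v^*=(0.09348,\ 0.00521,\ 0,\ 0.01720).$$
The relative errors of sensors 1, 2, and 4 are below $0.929$. Columns 1, 2, and 4 of $K_2$ have rank two, and $K(E^*)\to K_2$ as $E^*\to\Delta_{\max}$. Hence, for every $\Delta_{\max}\ge0.93$, a small change of $v^*$ gives a stall point for sensor 3 at some $E^*$ close to $\Delta_{\max}$.

Moreover, $B(K_2-K_1)v^*\approx(0,1.04,-2.25,0.21)$ and $\|A\|<15$. Since $A_h^{-1}B_h=\int_0^he^{-As}B\,ds$ and $2.5(e^{0.15}-1)<2.25$, condition (10) holds for all $h\le0.01$. By Theorem III.6, the gain-scheduled reactor with $\delta_i=0$ is not asymptotically stable for any $\Delta_{\max}\ge0.93$ and any $h\le0.01$.

## V. Conclusion

With a constant gain and fast sampling, a sector condition at the lower threshold ensures stability for every finite upper threshold. In the worst case, the sampling period must be exponentially small in the number of sensors. With an adaptive gain and a large upper threshold, faster sampling need not restore stability, because a sensor can sustain its own priority through the gain.

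Our positive result covers only noise within the absolute tolerances and gives no $\ell^2$-gain bound. It remains open to determine the constant in the exponent of (8), and to find structural conditions on the plant under which a polynomially small sampling period suffices.
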